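# Beyond the Single Report: The Round–Error Trade-off of Private Individual Computation with Persistent Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

In Private Individual Computation (PIC), a server receives shuffled reports and answers each anonymous sender. Wang et al. proved that the optimal squared error of one report is about $n^{-2/(d+2)}$. We determine how far this can be improved when users keep their keys for $T$ rounds. The error is averaged over the users of a worst-case dataset, and privacy is statistical, against a semi-honest server. For fixed $d\ge2$, constant $\epsilon\le1$ and inverse-polynomial $\delta\le1/n$, the optimal squared error is $n^{-\alpha_T}$ up to polylogarithmic factors, where
$$\alpha_T=\frac{2(d+1)d^{T-1}-4}{(d+1)d^T-2}.$$
In the plane the rates are $n^{-1/2},n^{-4/5},n^{-10/11},\dots$, and $\Theta(\log\log n)$ rounds are necessary and sufficient to come within polylogarithmic factors of the limit $n^{-2/d}$. The protocol sends $O(\log n)$ bits per user and round, while the lower bound allows arbitrary messages and decoders. We also determine the optimal excess travel cost of private bipartite matching for each fixed $T$. Finally, interaction cannot improve the exponent for the worst-off user, or when an arbitrary constant fraction of the users may collude.

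## 1 Introduction

Services such as taxi-hailing act on individual locations, so a private aggregate is of little use to them. The PIC model of Wang et al. [1] addresses this need. Each user sends a sanitized report and a public key through a shuffler, and the server addresses its answer to the key. Their Minkowski Response has squared error $\tilde O(n^{-2/(d+2)})$, and they show that this is optimal for a single report.

The key also makes a conversation possible, since the server can send a follow-up question to the same anonymous user. Key reuse is treated in [1] as a cost, because linked reports must be accounted for as one report with a larger local budget. We ask what the best protocol with linked reports can achieve.

There are two challenges. The first is that a user in a deserted area is hidden only by *decoys*, meaning users who falsely claim to be there. A decoy who later tells the truth under the same key withdraws that cover. We therefore let decoys lie for good, but recruit them as close as possible to the place they cover. The main use of a round is to learn where such recruits can be found.

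The second challenge is the lower bound. The one-round argument moves everybody else far from the victim, which an interactive server would notice. We need modifications of the data that go unnoticed for a prescribed number of rounds.

**Our contributions.** We work with the loss $\|\cdot\|_2^p$ on $[0,1]^d$, for fixed $1\le p\le d$. Put
$$\theta=\frac pd,\qquad q=\frac\theta2,\qquad \alpha_T=\theta\,\frac{1+q-2q^T}{1+q-2q^{T+1}}.\tag{1}$$
In the model of Section 4, with constant $\epsilon\le1$ and inverse-polynomial $\delta\le1/n$, we prove the following.

- The optimal average error of $T$-round protocols that are private against the server is $\tilde\Theta(n^{-\alpha_T})$, uniformly in $T$ (Theorems 5.1, 5.2 and 6.1).
- If $s$ users may collude with the server, every protocol has error $\Omega(n^{-\theta}(s+1)^{\theta^2/(1+\theta)})$. Two rounds attain this up to polylogarithmic factors for $\sqrt n\le s\le n/20$ (Theorem 6.2).
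- For $d\ge2$ and fixed $T$, the rate with $p=1$ is also the optimal excess travel cost of bipartite matching (Corollary 6.3).

| Exponent $\alpha_T$ | $T=1$ | $T=2$ | $T=3$ | $T\to\infty$ |
|---|---|---|---|---|
| Squared error, $d=2$ | 1/2 | 4/5 | 10/11 | 1 |
| Squared error, $d=3$ | 2/5 | 10/17 | 34/53 | 2/3 |
| Travel cost, $d=2$ | 1/3 | 6/13 | 26/53 | 1/2 |

**Organization.** Sections 2–4 cover earlier work, notation and the model. Section 5 gives the protocol, Section 6 the lower bounds, and Section 7 their scope. The longer proofs are in the appendices.

## 2 Related Works

### 2.1 Single-Message Shuffling

Balle et al. [2] introduced the privacy blanket and obtained the rate $n^{-2/3}$ in one dimension. The rate $n^{-2/(d+2)}$ is due to Wang et al. [1] and, in the setting of vector summation, Asi et al. [3]. Takagi and Liew [4] recently revisited the choice of randomizer for shuffled mean estimation. These works concern one round. Our decoys are a localized blanket, and Lemma C.1 is a Bayesian form of the observation of Cheu et al. [5] that shuffling hides at most $\ln n$ of local privacy loss.

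### 2.2 Interaction

The amplification theorems of [6, 7] allow adaptive randomizers after a permutation, but each user speaks once. Beimel et al. [8] compute any finite functionality in two rounds with an honest majority, using many unlinkable messages per user. Tenenbaum et al. [9] trade the error of continual counting against the number of concurrent shufflers. Like them, we use the classical fact that independent inputs remain independent given a public transcript. We know of no earlier round–error trade-off for individual reports.

### 2.3 Private Spatial Partitions

A trusted curator can release a point set with 1-Wasserstein error about $n^{-1/d}$, and this is optimal [10, 11]. It is the limit of our rates for $p=1$. Refining a region only while it is crowded is the idea behind spatial cloaking [12] and PrivTree [13]. Kroshnin and Suvorikova [14] build such partitions interactively, under a relaxed notion in which a user's cell is her privacy region. We require ordinary differential privacy. Our counting step is the Hadamard frequency oracle used in [15].

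## 3 Preliminaries

Throughout, $0<\epsilon\le1$, $0<\delta\le1/n$, $n$ exceeds a constant, and $D=\lceil\log_2n\rceil$. Implied constants depend only on $d$ and $p$. The notation $\tilde O$ also hides a fixed power of $\log(n/\delta)/\epsilon$.

**Definition 3.1.** Distributions $P,Q$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all events $E$.

Both of our main bounds are governed by the sequence
$$\kappa=n^{\theta-\alpha_T},\qquad m_0=n^2,\qquad m_t=m_{t-1}^q/\kappa.\tag{2}$$
Subtracting (1) from $\theta$ and summing a geometric series gives
$$\theta-\alpha_T=\frac{4(1-q)q^{T+1}}{1+q-2q^{T+1}}\in[q^{T+1},4q^{T+1}],\qquad m_T^\theta=\kappa.\tag{3}$$

## 4 Problem Settings

User $i\in[n]$ holds $x_i\in[0,1]^d$. A secret uniform permutation $\pi$ assigns *slot* $j$ to user $\pi(j)$, and we write $\xi_j=x_{\pi(j)}$. In PIC, slot $j$ is the $j$-th smallest of the users' random public keys.

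**Definition 4.1 (Persistent keys).** A $T$-round protocol starts from public randomness $\tau_0$. In round $t$, the owner of each slot $j$ posts a message computed from $j$, $\xi_j$, her independent private coins, and the transcript $\tau_{t-1}$. Appending these $n$ messages gives $\tau_t$. The server computes estimates $\hat\xi_1,\dots,\hat\xi_n$ from $\tau_T$. The *error* is
$$\sup_{x_1,\dots,x_n}\ \mathbb E\,\frac1n\sum_j\|\hat\xi_j-\xi_j\|_2^p.$$

As in [1], the users' algorithm does not depend on their real identities. Messages may be arbitrarily long, and each estimate may depend on all of them.

**Definition 4.2 (Privacy).** The view of a semi-honest coalition $\mathcal C\subseteq[n]$ consists of $\tau_T$ and its members' inputs, coins and slots. A protocol is *$s$-private* if, whenever $|\mathcal C|\le s$, the views on two datasets differing in one user outside $\mathcal C$ are $(\epsilon,\delta)$-close.

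Thus $0$-privacy is differential privacy against the server.

## 5 A Concrete Protocol

### 5.1 The Protocol

To motivate (2), consider uniform data and ignore logarithms. A box with $h$ users has $\mathrm{diam}^p\approx(h/n)^\theta$. At average error $\kappa n^{-\theta}$, it can afford $\kappa h^{1-\theta}$ decoys. They cover that many sub-boxes, each with $m=h^\theta/\kappa$ users. Locally private counting among $m$ users has error $\sqrt m$, so the same round confirms that the much smaller boxes with $\sqrt m$ users are populated. The next round recruits decoys there.

**The tree.** Halve the coordinates of the cube cyclically to obtain a binary tree of boxes of depth $D$. Write $v\preceq u$ if $v$ is $u$ or an ancestor of $u$. A node $v$ of depth $|v|$ has *size* $z_v=2^{D-|v|}$ and contains $n_v$ inputs. There are at most $2n/z$ nodes of size $z$, each with $\mathrm{diam}^p=O((z/n)^\theta)$.

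Give the internal nodes distinct labels $\mathrm{id}(v)\in\{0,1\}^D$, and let $\chi_v(\omega)=(-1)^{\langle\mathrm{id}(v),\omega\rangle}$. For a large constant $C_0$, set
$$g_v=\kappa z_v^{1-\theta},\qquad \eta=\frac{\epsilon}{8D},\qquad\Lambda=C_0D^4\epsilon^{-2}\ln(n/\delta).$$
We assume $T\le D$, since (3) gives $\kappa=O(1)$ already at $T=D$.

**Setup.** Each user privately becomes a *witness* or a *reserve* with equal probability. A reserve $i$ draws independent uniform $\ell_i\in\{0,\dots,D-1\}$, $U_i\in[0,1]$ and $R_i\in\{0,1\}^D$. After round $t$, every slot sits at a node of a public *frontier* $F_t$, whose boxes partition the cube. Initially $F_0=\{\text{root}\}$.

**Round $t$.**

1. *Certification.* Let $N_c$ be the number of slots at $c\in F_{t-1}$. If $t=1$, the only *candidate* is the root, with $\hat n_{\rm root}=n$. If $t\ge2$, every internal $v\succeq c\in F_{t-1}$ is a candidate, with
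$$\hat n_v=\frac{2D}{\eta}\sum_{j\text{ at }c}\sigma_j\chi_v(\omega_j),$$
computed from the sketches of round $t-1$. Put $A_v=\sqrt{\Lambda N_c}+\Lambda g_v+s$. A candidate is *certified* if $\hat n_v\ge8A_v$, and then $\gamma_v=\Lambda g_v/\hat n_v$. All other nodes have $\gamma_v=0$. An internal node $u$ is *open* if $z_u\ge z_v^\theta/\kappa$ for some $v\preceq u$ certified in this round. In particular, certified nodes are open.

2. *Descent.* User $i$ repeats the following while her current node $u$ is open. If she is a reserve with $\ell_i=|u|$ and $U_i<\gamma_u$, she permanently becomes a *decoy*. A decoy moves to the child given by bit $|u|+1$ of $R_i$. Anyone else moves to the child containing $x_i$. She posts the bits of her path. The first non-open nodes on the paths down from $F_{t-1}$ form $F_t$.

3. *Sketch.* Each user posts a fresh pair $(\omega,\sigma)\in\{0,1\}^D\times\{\pm1\}$ with $\omega$ uniform. A reserve posts a *null sketch*, in which $\sigma$ is independent and uniform. A witness picks one of the $D$ internal nodes $a$ containing $x_i$ uniformly, and draws $\sigma$ with mean $\eta\chi_a(\omega)$.

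The estimate $\hat\xi_j$ is the center of the final box of slot $j$. Steps 2 and 3 form one message of $O(\log n)$ bits, apart from the key.

### 5.2 Privacy and Utility Analysis

**Theorem 5.1 (Differential Privacy).** The protocol is $s$-private.

The proof silences the victim's sketches and then randomizes her path one bit at a time. At each bit she is exchangeable with many decoys. See Appendix A.

**Theorem 5.2 (Error Upper Bound).** The protocol has error $\tilde O\big(n^{-\alpha_T}+(s/n)^\theta\big)$.

On non-uniform data, different regions advance at different speeds. Appendix B shows that, apart from users in sparse boxes, only $\tilde O(m_tn/z)$ inputs lie in frontier boxes of size $z$ after round $t$.

## 6 Optimality

**Theorem 6.1 (Error Lower Bound).** For every $T\ge1$, every $0$-private $T$-round protocol with persistent keys has error $\Omega\big(n^{-\alpha_T}/\log^{p+3}n\big)$.

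Suppose the messages of round $t$ locate users too precisely within a cell. We thin that cell's population, choosing the cell small enough that the first $t-1$ rounds cannot detect the change. The remaining users send the same messages, but are now too few to hide one another. Privacy then forces the server to confuse them with users outside the cell, at a cost that later rounds cannot remove. A prior that thins cells independently at $T$ scales, in the spirit of Assouad's method [17], lets us add up these costs. See Appendix C.

By (3), error $\tilde O(n^{-\theta})$ therefore takes $(1+o(1))\log\log n/\log(2d/p)$ rounds, for constant $\epsilon$ and inverse-polynomial $\delta$.

**Theorem 6.2 (Collusion).** For $0\le s<n$ and any number of rounds, every $s$-private protocol with persistent keys has error
$$\Omega\big(n^{-\theta}(s+1)^{\theta^2/(1+\theta)}\big).$$
For $\sqrt n\le s\le n/20$, a two-round protocol attains this bound up to a factor $\tilde O(1)$.

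The proof is in Appendix D. For $s=\Omega(n)$ the bound is the one-round rate $n^{-p/(d+p)}$. For every $s\le n^{1-\Omega(1)}$, two rounds improve on that rate polynomially.

Now consider $n$ riders and $n$ drivers, shuffled separately and sharing one transcript. The server outputs a perfect matching between their slots. Its *excess cost* is the average distance of matched pairs minus that of an optimal matching.

**Corollary 6.3 (Matching).** Fix $d\ge2$ and $T$, and take $p=1$ in (1). The optimal worst-case expected excess cost of $0$-private $T$-round protocols with persistent keys is $\tilde\Theta(n^{-\alpha_T})$.

*Proof.* For the upper bound, run our protocol in each group and match the estimates optimally. By the triangle inequality, the expected excess is at most twice the sum of the two errors.

For the lower bound, draw all $2n$ inputs independently from a distribution $\mu$ of Appendix C. Given the transcript, matched inputs are independent. A sample from the partner's posterior therefore estimates $\xi_j$ with expected loss equal to the expected travel distance of $j$.

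For fixed $T$ and large $n$, Appendix C uses accuracy only through Lemma C.2, which allows such estimators. It uses privacy only through Lemma C.1, which holds in each group. Applied to the $2n$ slots, it yields a $\mu$ with expected average travel distance $\Omega(n^{-\alpha_T}/\log^4n)$.

For any distribution on $[0,1]^d$ with $d\ge2$, the empirical measure of $n$ samples is within expected 1-Wasserstein distance $O(n^{-1/d}\log n)$ of it [16, Theorem 1]. This bounds the optimal matching cost, which is negligible because $\alpha_T<1/d$. ∎

## 7 Discussions

**Necessity of averaging.** If every user must have expected loss at most $E$ on every dataset, the exponent of [1] holds for any number of rounds. Take a grid of $M\asymp n^{1/(1+\theta)}$ points in $[1/2,1]^d$, and round each estimate to the nearest of these points and the origin. If all inputs are at the origin, some grid point $x$ appears among the estimates with probability $O(nE/M)$. After one user moves to $x$, it appears with probability $1-O(EM^\theta)$. Privacy gives $E=\Omega(n^{-\theta/(1+\theta)})$. Averaging alone does not improve the exponent either, by Theorem 6.1 with $T=1$.

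**Fresh keys and cryptography.** Theorem 6.1 concerns linked messages and statistical privacy. It does not cover independent reshuffles, as used in [8], or secure computation among users. Theorem 5.1 protects the transcript, and does not cover what matched users later disclose to one another.

**Intermediate coalitions.** Our bounds match for $s\le n^{1-\alpha_T/\theta}$ and, when $T\ge2$, for $\sqrt n\le s\le n/20$. We have not determined the exponent between these ranges.

## 8 Conclusion

With persistent keys and average error, the single-report rate of PIC is the first term of a strict hierarchy. Each further round improves the exponent, and (1) gives its optimal value for every number of rounds.

## References

[1] S. Wang, C. Dong, X. Song, J. Li, Z. Zhou, D. Wang, H. Wu. Beyond statistical estimation: Differentially private individual computation via shuffling. arXiv:2406.18145.

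[2] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.

[3] H. Asi, V. Feldman, J. Nelson, H. Nguyen, K. Talwar, S. Zhou. Private vector mean estimation in the shuffle model: Optimal rates require many messages. arXiv:2404.10201.

[4] S. Takagi, S. P. Liew. Shuffling-aware optimization for private vector mean estimation. arXiv:2604.28032.

[5] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.

[6] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling. SODA 2019.

[7] V. Feldman, A. McMillan, K. Talwar. Hiding among the clones. FOCS 2021.

[8] A. Beimel, I. Haitner, K. Nissim, U. Stemmer. On the round complexity of the shuffle model. TCC 2020.

[9] J. Tenenbaum, H. Kaplan, Y. Mansour, U. Stemmer. Concurrent shuffle differential privacy under continual observation. ICML 2023.

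[10] M. Boedihardjo, T. Strohmer, R. Vershynin. Private measures, random walks, and synthetic data. Probab. Theory Relat. Fields, 2024.

[11] Y. He, R. Vershynin, Y. Zhu. Algorithmically effective differentially private synthetic data. COLT 2023.

[12] M. Gruteser, D. Grunwald. Anonymous usage of location-based services through spatial and temporal cloaking. MobiSys 2003.

[13] J. Zhang, X. Xiao, X. Xie. PrivTree: A differentially private algorithm for hierarchical decompositions. SIGMOD 2016.

[14] A. Kroshnin, A. Suvorikova. SLDP: Semi-local differential privacy for density-adaptive analytics. arXiv:2602.18910.

[15] R. Bassily, K. Nissim, U. Stemmer, A. Thakurta. Practical locally private heavy hitters. NeurIPS 2017.

[16] N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. Probab. Theory Relat. Fields, 2015.

[17] B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*, 1997.

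## A Privacy Proof for Theorem 5.1

This appendix holds for any $\kappa\ge1$.

**Lemma A.1.** Fix the inputs, a coalition $\mathcal C$ with $|\mathcal C|\le s$, and a user $i^*$ who may choose her path bits and sketches arbitrarily. With probability at least $1-(\delta/n)^2$, the following hold in all rounds.

(a) Every certified $v$ has $n_v\ge4A_v$ and $\hat n_v\in[n_v/2,2n_v]$. Every uncertified candidate has $n_v\le12A_v$.

(b) At most $2\Lambda g_v$ users become decoys at any node $v$. Every frontier node has $N_c\le n_c+3\Lambda g_c$.

(c) Whenever some user leaves a node, at least $\Lambda/(16D)$ decoys outside $\mathcal C\cup\{i^*\}$ leave it in the same round.

*Proof.* Let $L$ be a large constant multiple of $\ln(n/\delta)$, and let $a_v$ count the witnesses with input in $v$. All of them, except possibly $i^*$, sit at the frontier node $c\preceq v$. By orthogonality, $\mathbb E\,\sigma\chi_v(\omega)$ is $\eta/D$ for these users and $0$ for the others.

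Apply Hoeffding's inequality to the sketches, conditionally on the roles and positions, and then to the roles. Except with probability $4e^{-L}$,
$$|\hat n_v-n_v|\le\frac{2D}\eta\big(\sqrt{2N_cL}+2\big)+\sqrt{2n_vL}\le\frac{n_v}4+A_v.$$
Here the first term bounds $|\hat n_v-2a_v|$ and the second bounds $|2a_v-n_v|$. Comparing with the threshold $8A_v$ gives (a).

Next consider any $v\preceq u$ with $v$ internal and $n_v\ge4(\Lambda g_v+s)$, and put $\gamma_v^*=\Lambda g_v/n_v$. Let $Z(v,u,\gamma)$ be the set of reserves with $x_i\in v$, $\ell_i=|v|$ and $U_i<\gamma$ whose string $R_i$ leads from $v$ to $u$. This set depends only on the setup coins. Each user with input in $v$ belongs to it independently with probability $\gamma z_u/(2Dz_v)$. Chernoff bounds give the following, each with failure probability $e^{-\Omega(\Lambda/D)}$.

- The set $Z(v,u,2\gamma_v^*)$ has mean size $\Lambda g_vz_u/(Dz_v)\le\Lambda g_u/D$, so its size is at most $2\Lambda g_u/D$.
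- Suppose $z_u\ge z_v^\theta/\kappa$, that is, $g_vz_u/z_v\ge1$. At least $n_v/2$ users in $v$ lie outside $\mathcal C\cup\{i^*\}$. The number of them in $Z(v,u,\gamma_v^*/2)$ has mean at least $\Lambda/(8D)$, so it is at least $\Lambda/(16D)$.

By (a), certified nodes have $\gamma_v\in[\gamma_v^*/2,2\gamma_v^*]$. The first bound gives (b), on taking $u=v$ and on summing over the at most $D$ proper ancestors of $c$. The second gives (c), with $v$ the certified node that opens $u$. A union bound over $O(nD)$ events finishes the proof. ∎

Fix $i^*\notin\mathcal C$. For $0\le k\le D$, let $H_k$ be the coalition's view when $i^*$ posts only null sketches, chooses her first $k$ path bits as prescribed, and chooses all later bits uniformly. The law of $H_0$ does not depend on $x_{i^*}$.

**Step (1): The real view and $H_D$.** Condition on all randomness except that of the sketches of $i^*$. The view is then a function of these sketches. Each has density in $[1-\eta,1+\eta]$ with respect to a null sketch. Since $T\le D$, the two views are $(\epsilon/4,0)$-close.

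**Step (2): $H_{k+1}$ and $H_k$.** Let users outside $\mathcal C$ read their null sketches from a table of independent uniform entries indexed by *slot* and round. Similarly, let the decoys outside $\mathcal C\cup\{i^*\}$ read their path bits in positions $k+1,\dots,D$ from a table indexed by slot and position. User $i^*$ reads her forced uniform bits from the same table. Neither law changes.

The experiments agree until $i^*$ is about to leave a node $u$ of depth $k$. If this never happens, they agree throughout. Otherwise let the *pool* consist of $i^*$ and the users outside $\mathcal C$ who leave $u$ as decoys, and let $J$ be their set of slots.

So far, all pool members have posted the same path bits in the same rounds, and only sketches from the table. Hence the transcript so far, the pool and $J$ are unchanged if we permute the slots within the pool, or alter the table bits of $J$ in position $k+1$. Conditionally on everything else, this assignment and these bits are uniform and independent.

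After this step the pool reads only from the tables. The view is therefore the same function, in both experiments, of the vector $y\in\{0,1\}^J$ of bits posted in position $k+1$.

In $H_k$, the vector $y$ is uniform. In $H_{k+1}$, one uniformly chosen coordinate is replaced by a fixed bit $\beta$, so the density ratio is $2|\{j:y_j=\beta\}|/|J|$. If $|J|\ge\Lambda/(16D)$, Hoeffding's inequality places this ratio in $[e^{-\epsilon/(4D)},e^{\epsilon/(4D)}]$ except with probability $(\delta/n)^2$ under either law. By Lemma A.1(c), $H_k$ and $H_{k+1}$ are $(\epsilon/(4D),2(\delta/n)^2)$-close.

**Step (3).** Chain from one dataset down to $H_0$ and back up to its neighbor. The total parameters are $2(\epsilon/4+\epsilon/4)=\epsilon$ and at most $4eD(\delta/n)^2\le\delta$. ∎

## B Proof of the Error Upper Bound

We work on the event of Lemma A.1, whose complement contributes $O(n^{-2})$. Call $v$ *thin* if $n_v\le400(\Lambda g_v+s)$. Call $c$ *live* if it is internal and no $v\preceq c$ is thin. Let $W_t(z)$ be the sum of $n_c$ over live $c\in F_t$ of size $z$, and put $\Gamma=60D^2\sqrt\Lambda$.

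**Lemma B.1.** For $1\le t\le T$ and all $z$, we have $W_t(z)\le\Gamma^2m_tn/z$.

*Proof.* Let $c\in F_{t-1}$ be live, so that $N_c\le2n_c$ by (b). If a candidate $u\succeq c$ is neither thin nor certified, then (a) gives $n_u\le12\sqrt{2\Lambda n_c}+0.03\,n_u$. Hence
$$n_u\le20\sqrt{\Lambda n_c}.\tag{4}$$
For $u=c$ this would make $c$ thin, so $c$ is certified.

If $F_1$ has a live node, the root is live and thus certified. That node is not open, so its size is below $(2n)^\theta/\kappa\le2m_1$. This proves the case $t=1$.

Let $t\ge2$. A live $c'\in F_t$ lies below a live $c\in F_{t-1}$. Let $u$ be the first uncertified node on the path from $c$ to $c'$, which exists because $c'$ is not open. It satisfies (4). Its parent is certified, so
$$z_{c'}<(2z_u)^\theta/\kappa.\tag{5}$$

A node of size $z$ has at most $z/y$ descendants of size $y$. By (4), Cauchy–Schwarz and induction, the number of inputs in all such nodes $u$ of size $y$ is at most
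$$\sum_z\frac zy\cdot20\sqrt{\Lambda\cdot\frac{2n}z\cdot W_{t-1}(z)}\le\frac{nH}y,\qquad H=30D\,\Gamma\sqrt{\Lambda m_{t-1}}.$$
This number is also at most $n$. As $\theta\le1$, it is at most $n(H/y)^\theta$. By (5), only sizes with $y^\theta>\kappa z/2$ contribute to $W_t(z)$. Thus
$$W_t(z)\le\frac{2DH^\theta n}{\kappa z}\le\frac{\Gamma^2m_tn}z.\tag{6}$$
∎

We charge each user to a box containing both her input and her estimate. A decoy is charged to the node where she became one. Any other user is charged to a thin node on her path if there is one, and otherwise to her final node, which is live or a leaf. The numbers charged to nodes of size $z$ are at most:

- $4\Lambda\kappa nz^{-\theta}$ for decoys, by (b);
- $800\Lambda\kappa nz^{-\theta}+n(800s/z)^\theta$ for thin nodes;
- $n(\Gamma^2m_T/z)^\theta$ for live nodes;
- $n$ for leaves, where $z=1$.

The second and third bounds use $\min(1,a)\le a^\theta$. Multiply by $O((z/n)^\theta)/n$ and sum over the $D+1$ sizes. The error is $\tilde O(n^{-\theta}(\kappa+s^\theta+m_T^\theta))$, and (3) gives Theorem 5.2. ∎

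## C Proof of the Error Lower Bound

### C.1 Posteriors

Let the inputs be independent samples from a finitely supported $\mu$, and let $\mu_{j,t}$ be the law of $\xi_j$ given $\tau_t$. The likelihood of a transcript is a product of one factor per slot, and these factors do not depend on $\mu$. Consequently:

- The inputs are independent given $\tau_t$.
- Given $\tau_{t-1}$, the pairs (input, round-$t$ message) are independent across slots. The law of a message given $\tau_{t-1}$ and its input does not depend on $\mu$.
- The posterior $\mu_{j,t}$ is determined by $\tau_{t-1}$ and the round-$t$ message of slot $j$.

For a partition of the support, let $b(x)$ denote the part containing $x$.

**Lemma C.1.** For a $0$-private protocol and any partition,
$$\sum_j\Pr\big[\mu_{j,T}(b(\xi_j))>6n\mu(b(\xi_j))\big]\le2.$$

*Proof.* Let $P$ be the law of $\tau_T$, and $P^b$ its law given $x_1\in b$. The slot of user 1 is uniform, so
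$$\frac{dP^b}{dP}=\frac1n\sum_j\frac{\mu_{j,T}(b)}{\mu(b)}.$$
Let $E_b$ be the event that this ratio exceeds $6$. Privacy gives $P^b(E_b)\le eP(E_b)+\delta\le(e/6)P^b(E_b)+\delta$, so $P^b(E_b)\le2\delta$. If the event in the lemma holds for the slot of user 1, then $E_{b(x_1)}$ occurs. By symmetry the sum is at most $2n\delta\le2$. ∎

**Lemma C.2.** Suppose the parts are at mutual distance at least $r$. Suppose also that some estimator, possibly randomized and depending on $\mu$, has $\sum_j\mathbb E\|\hat\xi_j-\xi_j\|_2^p\le K$. Then
$$\sum_j\Pr\big[\mu_{j,T}(b(\xi_j))\le1/2\big]\le2(2/r)^pK.$$

*Proof.* Condition on $\tau_T$ and $\hat\xi_j$, and let $b^*$ be a part nearest to $\hat\xi_j$. The expected loss is at least $(r/2)^p(1-\mu_{j,T}(b^*))$. The event has probability at most $2(1-\mu_{j,T}(b^*))$: this is trivial if $\mu_{j,T}(b^*)\le1/2$, and otherwise the event implies $\xi_j\notin b^*$. ∎

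### C.2 The Hard Distribution

**Nested cells.** Let $1=M_0\le M_1\le M_2\le\cdots$ be powers of $2^d$. The cube is the cell of level $0$. Cut each cell of level $t-1$ into $M_t/M_{t-1}$ equal cubes, and shrink each by half about its center. This gives $M_t$ cells of level $t$, at distance at least $2^{-t-1}M_t^{-1/d}$ from one another and from the origin.

**Parameters.** Let $\rho=c_0D^{-p-3}$ for a small constant $c_0$. If $\rho\kappa<4$, Theorem 6.1 follows from the bound $\Omega(n^{-\theta})$ of Theorem 6.2, whose proof does not use Theorem 6.1.

Assume therefore that $\rho\kappa\ge4$. By (3), $2\le\log_2\kappa\le2^{1-T}D$, so $2^T\le D$. Suppose for a contradiction that the error is at most $\rho n^{-\alpha_T}$. The total expected loss is then at most $K=\rho\kappa n^{1-\theta}$, and $K\ge1$.

For $t\le T$, let $M_t$ be the largest power of $2^d$ not exceeding $n/\sqrt{m_{t-1}}$. Let $M_{T+1}$ be the largest not exceeding $n/m_T$. Since $m_T\ge4$ and $m_{t-1}=(\kappa m_t)^{1/q}\ge m_t^2$, we have $1=M_1\le\dots\le M_{T+1}\le n/4$. By (2) and (3),
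$$KM_t^\theta\le\rho n/m_t\quad(t\le T),\qquad KM_{T+1}^\theta\le\rho n.\tag{7}$$

**Weights.** Give each cell $c$ of levels $1,\dots,T$ an independent weight $w_c$. It equals $1$ with probability $1/2$, and each of $2^{-1},\dots,2^{-D}$ with probability $1/(2D)$.

Put mass $1$ at the origin. At the center of each cell of level $T+1$, put $1/M_{T+1}$ times the product of its ancestors' weights. The total mass lies in $[1,2]$, and $\mu$ is the normalized measure. Posteriors are always taken given the weights. When we apply Lemmas C.1 and C.2 to a level, the origin is an additional part.

A cell $c$ of level $t\in[2,T]$ is *quiet* if
$$\sum_j\mu_{j,t-1}(c)^2\le\frac14\qquad\text{and}\qquad\Big|\sum_j\mu_{j,t-1}(c)-n\mu(c)\Big|\le1.\tag{8}$$
The cell of level $1$ is quiet by convention, and it satisfies the second inequality. A cell is *clean* if it is quiet and has weight $1$. At level $t$, this is determined by the weights and $\tau_{t-1}$.

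For $1\le t<k\le T+1$, define
$$S_{t,k}=\sum_{b\text{ of level }k}\ \sum_j\mathbb E\big[\mu_{j,t}(b)^2;\ \text{the level-}t\text{ ancestor of }b\text{ is clean}\big],$$
where the expectation includes the weights.

### C.3 What One Round Can Reveal

**Lemma C.3.** $S_{t,k}=O\big(D^{p+1}\rho\,n^2/(m_tM_k)\big)$.

*Proof.* Let $c(x)$ and $b(x)$ be the parts containing $x$ at levels $t$ and $k$. Call slot $j$ *bad* if
$$\mu_{j,T}(c(\xi_j))\le1/2\qquad\text{or}\qquad\mu_{j,T}(b(\xi_j))>6n\mu(b(\xi_j)).$$
For every choice of weights, Lemmas C.1 and C.2, together with $2^T\le D$ and $K\ge1$, bound the expected number of bad slots by $O(D^pKM_t^\theta)$.

Fix a cell $c$ of level $t$ and all weights except $w_c$. Let $P_\lambda$ be the law of the execution when $w_c=\lambda$. Let $Q$ be the set of transcripts $\tau_{t-1}$ for which $c$ is quiet when $w_c=1$. On the event $\xi_j\in c$, put
$$\phi_j=\mu_{j,t}(b(\xi_j)\mid c).$$
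Changing $w_c$ rescales all points of $c$ equally. So $\phi_j$ is the same function, for every $\lambda$, of $\tau_{t-1}$, $\xi_j$ and the round-$t$ message of $j$. Put $\phi=24n/M_k\ge1$ and $E_{j,\lambda}=\{\xi_j\in c,\ \phi_j\ge\lambda\phi\}$.

**Step (1): Thinning goes unnoticed.** Write $a_j=\mu_{j,t-1}(c)$ and $a=\mu(c)$, both for $w_c=1$. For $t\ge2$ and $\tau_{t-1}\in Q$, conditional independence gives
$$\frac{dP_\lambda}{dP_1}(\tau_{t-1})=\prod_j\frac{1-(1-\lambda)a_j}{1-(1-\lambda)a}\ge\exp\Big(-\Big|\sum_ja_j-na\Big|-\sum_ja_j^2\Big)\ge\frac14.$$
We used (8), the bound $\ln(1-y)\le-y$, and the bound $\ln(1-y)\ge-y-y^2$ on $[0,1/2]$. For $t=1$ the ratio is $1$. Moreover,
$$P_\lambda[\xi_j\in c\mid\tau_{t-1}]=\frac{\lambda a_j}{1-(1-\lambda)a_j}\ge\lambda a_j.$$
Given $\tau_{t-1}$ and $\xi_j\in c$, the law of $\phi_j$ does not depend on $\lambda$. Therefore
$$P_\lambda[E_{j,\lambda}]\ge\tfrac\lambda4\,P_1[Q\cap E_{j,\lambda}].\tag{9}$$

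**Step (2): Precise messages from a thinned cell are costly.** Work under $P_\lambda$. For $b\subseteq c$ of level $k$, let $B$ be the event $\mu_{j,T}(b\mid c)<\frac12\mu_{j,t}(b\mid c)$. Then
$$\Pr[\xi_j\in b,\,B\mid\tau_t,\xi_j\in c]=\mathbb E[\mu_{j,T}(b\mid c)1_B\mid\tau_t,\xi_j\in c]\le\tfrac12\mu_{j,t}(b\mid c).$$
Hence $\Pr[B\mid\tau_t,\xi_j\in b]\le1/2$. Given $E_{j,\lambda}$, with probability at least $1/2$ we therefore have
$$\mu_{j,T}(b(\xi_j)\mid c)\ge12n\lambda/M_k\ge12n\mu(b(\xi_j)).$$
This makes $j$ bad: if $\mu_{j,T}(c)>1/2$, then $\mu_{j,T}(b(\xi_j))>6n\mu(b(\xi_j))$. Thus
$$P_\lambda[E_{j,\lambda}]\le2P_\lambda[\xi_j\in c,\ j\text{ bad}].\tag{10}$$

**Step (3): Summation.** On $\xi_j\in c$ we have $\phi_j\le\phi\,(2^{-D}+\sum_\lambda\lambda1_{E_{j,\lambda}})$, where $\lambda$ ranges over $1,2^{-1},\dots,2^{-D}$. By (9) and (10),
$$\begin{aligned}\sum_{b\subseteq c}\mathbb E_1[\mu_{j,t}(b)^2;Q]&=\mathbb E_1[\mu_{j,t}(b(\xi_j));\,Q,\,\xi_j\in c]\le\mathbb E_1[\phi_j;\,Q,\,\xi_j\in c]\\&\le\phi\Big(\frac{2^{-D}}{M_t}+8\sum_\lambda P_\lambda[\xi_j\in c,\ j\text{ bad}]\Big).\end{aligned}$$
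Every value of $w_c$ has probability at least $1/(2D)$. Averaging over the other weights and summing over $c$ and $j$ gives
$$S_{t,k}\le\phi\,\big(1+16D\,\mathbb E\,\#\{\text{bad slots}\}\big)=O\big(D^{p+1}nKM_t^\theta/M_k\big).$$
Now apply (7). ∎

### C.4 Completing the Proof

Choose a uniform cell $c_T$ of level $T$, independently of everything else, with ancestors $c_1\supseteq\dots\supseteq c_T$. Fix $2\le k\le T$, and put
$$\Delta_t=\sum_j\big(\mu_{j,t}(c_k)-\mu_{j,t-1}(c_k)\big).$$
Given the weights, the chain and $\tau_{t-1}$, the summands are independent and centered. So $\sum_{t<k}\Delta_t1[c_t\text{ clean}]$ is a sum of martingale differences, with second moment at most $\sum_{t<k}S_{t,k}/M_k$.

When $c_1,\dots,c_{k-1}$ are clean, this sum equals $\sum_j\mu_{j,k-1}(c_k)-n\mu(c_k)$. Apply Markov's inequality to the first condition in (8) and Chebyshev's to the second:
$$\Pr[c_1,\dots,c_{k-1}\text{ clean},\ c_k\text{ not quiet}]\le5\sum_{t<k}\frac{S_{t,k}}{M_k}=O(TD^{p+1}\rho).$$
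The last step uses Lemma C.3, $M_k^2=\Theta(n^2/m_{k-1})$ and $m_t\ge m_{k-1}$.

Since $T^22^T\le2D^2$, these probabilities sum over $k$ to at most $2^{-T-1}$ when $c_0$ is small. All weights on the chain equal $1$ with probability $2^{-T}$. The whole chain is therefore clean with probability at least $2^{-T-1}\ge1/(2D)$.

For a clean chain, $\mu(c_T)\ge1/(2M_T)$, and so
$$\sum_j\mu_{j,T-1}(c_T)\ge\frac n{2M_T}-1\ge\frac n{4M_T}.$$
Hence the expected number of slots whose input lies in a clean cell of level $T$ is at least $n/(8D)$.

Among these slots, the expected number with $\mu_{j,T}(\xi_j)>1/2$ is at most $2S_{T,T+1}=O(D^{p+1}\rho n)$. The expected number of the others is $O(D^p\rho n)$, by Lemma C.2 at level $T+1$ and (7). It follows that $n/(8D)=O(c_0n/D^2)$, which is false for small $c_0$. This proves Theorem 6.1. ∎

## D Proof of Theorem 6.2

**Lower bound.** Use two levels of nested cells. Let $M_1$ be the least power of $2^d$ that is at least $10n/(s+1)$. Let $M_2$ be the least that is at least $\max\{M_1,(nM_1^\theta)^{1/(1+\theta)}\}$. Then $M_2\ge10$, and $M_2=\Theta((nM_1^\theta)^{1/(1+\theta)})$ because $M_1=O(n)$.

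Draw the inputs independently and uniformly from the $M_2$ centers, and let $K$ be the total expected loss. Round each estimate to a nearest center. In expectation, $O(KM_2^\theta)$ estimates are wrong, and $O(KM_1^\theta)$ lie in the wrong cell of level $1$.

For a center $x$, let $\mathcal C_x$ be the set of users $i\ge2$ whose input shares its level-1 cell with $x$. Let $E_x$ be the event that $|\mathcal C_x|\le s$ and some slot not owned by $\mathcal C_x$ has estimate $x$. For fixed $x_2,\dots,x_n$, this event is either empty or visible to an admissible coalition. Therefore
$$\Pr[E_x\mid x_1=x]\le e\Pr[E_x]+\delta.$$

Average this over $x$. By Markov's inequality, $|\mathcal C_x|>s$ has probability at most $1/10$, so the left side is at least $0.9-O(KM_2^\theta/n)$. On the right, $\sum_x1_{E_x}$ is at most one plus the number of estimates in a wrong level-1 cell. Thus
$$0.9-O(KM_2^\theta/n)\le e/10+\delta+O(KM_1^\theta/M_2).$$
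This gives $K=\Omega(\min\{n/M_2^\theta,\,M_2/M_1^\theta\})=\Omega\big(n^{1-\theta}(s+1)^{\theta^2/(1+\theta)}\big)$.

**Upper bound.** Run two rounds of our protocol with $\kappa=s^{\theta^2/(1+\theta)}$ and no candidate in round 1. Appendix A applies unchanged. In round 2, $A_v=\sqrt{\Lambda n}+\Lambda g_v+s$.

If the root is uncertified, then $n\le12A_{\rm root}$ and $s\le n/20$ force $\Lambda\kappa n^{-\theta}=\Omega(1)$, and the claim is trivial. Otherwise, every non-decoy who does not reach a leaf has a first uncertified node $u$ on her path, and (5) holds for her final node. Since $s\ge\sqrt n$, Lemma A.1(a) gives
$$n_u\le24\Lambda g_u\qquad\text{or}\qquad n_u\le48\sqrt\Lambda\,s.$$

Decoys, leaves and nodes of the first kind contribute $\tilde O(\kappa n^{-\theta})$, as in Appendix B. Nodes of the second kind and of size $y$ contain at most $nH/y$ inputs, where $H=96\sqrt\Lambda\,s$. As in (6), at most $2DH^\theta n/(\kappa z)$ of these users end in nodes of size $z$. They contribute $\tilde O(n^{-\theta}(s^\theta/\kappa)^\theta)=\tilde O(\kappa n^{-\theta})$. ∎
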